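# Work Stealing with non-uniform latencies: tight bounds for meshes and clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known analysis of Work Stealing with latency assumes that all pairs of processors are equally far apart. We analyse a variant that follows the topology: at random times, an idle processor asks a random victim in one of the nested clusters around it for half of its tasks. There are $p$ processors, and $n$ independent tasks of unknown lengths at most $1$ and total length $\mathcal W$. Latencies lie between $1$ and $\Lambda\ge12$, and bandwidth is not modelled. When the request times come from shared random clocks, we prove two bounds.

- On every network of polynomial growth, such as a mesh or a torus of fixed dimension, the expected Makespan is $\mathcal W/p+O(\Lambda\log(2+\frac n{p\Lambda}))$. For $n\ge p\Lambda$ and adaptively chosen lengths, this overhead is optimal up to a constant factor among all on-line schedulers that do not duplicate tasks.
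- On $k$ clusters of $m$ processors with internal latency $\lambda\le\Lambda/2$, the expected overhead is $O((\Lambda+\lambda\log m)\log(k+\frac n{p\Lambda}))$. If $\Lambda\ge\lambda\log m$, this is optimal in the same sense among all victim selection rules.

With independent clocks, the first bound holds with an additional term $O(\Lambda\log\log p)$.

**Keywords:** Work Stealing, Latency, Victim Selection, Makespan Analysis

## 1 Introduction

This work concerns the Work Stealing (WS) algorithm on platforms where the time taken by a message depends on its two ends. The objective is the Makespan $C_{\max}$ of a bag of independent tasks. We give an upper bound for a locality-aware choice of victims, and lower bounds that match it on two families of platforms.

### 1.1 Motivation for studying WS with non-uniform latencies

Gast, Khatiri, Trystram and Wagner [5] showed that, when every message takes time $\lambda$, WS executes $\mathcal W$ unit tasks in expected time $\mathcal W/p+O(\lambda\log(\mathcal W/\lambda))$. They named hierarchical topologies as the next step. Large machines are indeed made of clusters, or laid out as meshes, and their latencies differ by orders of magnitude.

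One can treat every message as if it had the largest latency $\Lambda$. The bound of [5] then guarantees a good efficiency only when each processor has work of order $\Lambda\log p$, although a message crosses the machine in time $\Lambda$. Run-time systems try to do better by preferring nearby victims. We ask how much this can gain.

A preference for nearby victims breaks the usual proof. That proof relies on every request having the same chance to hit a heavily loaded processor. With locality, most requests may come from empty clusters and stay inside them.

### 1.2 Related works

Blumofe and Leiserson [2] gave the classical analysis of WS, and Arora *et al.* [1] recast it with a potential function. For independent tasks, Tchiboukdjian *et al.* [14] used sums of powers of the loads and obtained an overhead $O(\log\mathcal W)$. Gast *et al.* [5] added a uniform latency and put the work in transit into a quadratic potential. Our model and our potential descend from these two papers.

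For several clusters, Khatiri *et al.* [7] report that an adequate potential function is very difficult to find, and they turn to simulation. Gast and Gaujal [4] study clusters in a mean field limit with random job arrivals. Quintin and Wagner [10] propose two topology-aware variants and prove that one of them reduces communication on fork-join graphs. Suksompong *et al.* [13] analyse another form of locality, in which processors take back their own work.

The closest theoretical result that we know is due to Sanders [12], for the more general class of tree-shaped computations. His poll-and-shuffle algorithm gains a logarithmic factor over uniform victim selection on meshes and hypercubic networks. It combines local requests with periodic random permutations of all subproblems, so it also moves work between busy processors. Here, work moves only at the request of an idle processor, and we determine the additive overhead above $\mathcal W/p$.

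On the practical side, locality-aware victim selection has been studied on wide-area systems [15], on manycore clusters [8], on a large supercomputer [9] and recently on satellite meshes [11]. Random contacts whose frequency decreases with distance are also the basis of spatial gossip [6]. We know of no matching upper and lower bounds on the overhead of WS with non-uniform latencies.

### 1.3 Contributions

We consider $n$ independent tasks whose unknown lengths are at most the smallest latency. The algorithm keeps the steal-half rule, a steal threshold and the single work transfer of [5]. It differs in how thieves choose their victims and time their requests. The upper bounds below use random clocks shared by all processors, unless stated otherwise.

First, we bound the overhead $C_{\max}-\mathcal W/p$ on a balanced hierarchy of any depth, provided that the request rates of the levels are far enough apart (Theorem 1).

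Second, we determine the worst-case overhead on networks of polynomial growth (Theorem 7). For $n\ge p\Lambda$ it is
$$\Theta\Big(\Lambda\log\big(2+\tfrac n{p\Lambda}\big)\Big).$$
The lower bound uses adaptively chosen lengths and holds even for centralized schedulers. For $p\Lambda$ unit tasks that start on one processor, our expected Makespan is $O(\Lambda)$, while uniform victim selection needs $\Omega(\Lambda\log p)$. Independent clocks cost at most an additional $O(\Lambda\log\log p)$.

Third, we treat multi-cluster platforms with a fixed number of levels (Theorem 8). Suppose that each latency is at least the previous one times the logarithm of the previous arity. For $n\ge p\Lambda$ and adaptively chosen lengths, the best overhead of WS over all victim selection rules is
$$\Theta\Big(\Lambda\log\big(k+\tfrac n{p\Lambda}\big)\Big),$$
where $k$ is the number of top-level clusters. This is the form of the bound of [5] for $k$ processors, each as fast as a whole cluster.

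## 2 Work Stealing on a hierarchy

### 2.1 Notation and definition

Time is continuous, and $\log$ denotes the logarithm in base 2. There are $p\ge2$ identical processors. The latency $\lambda(x,y)$ is a metric. It is at least $1$ between distinct processors, and its maximum is $\Lambda$.

At time $0$, the $n$ tasks are placed arbitrarily in the local queues. Their lengths lie in $[0,1]$ and sum to $\mathcal W$. Tasks are neither preempted nor duplicated. The *overhead* is $C_{\max}-\mathcal W/p$.

A *hierarchy* is a sequence of nested partitions of the processors into *clusters* of levels $0,1,\dots,L$. Level $0$ consists of the single processors, and level $L$ of the whole platform. We require two properties.

- Every cluster of level $j$ has between $s_j$ and $1.1\,s_j$ processors, where $s_0=1$, $s_L=p$ and $k_j:=s_j/s_{j-1}\ge2$.
- Every cluster of level $j\ge1$ has diameter at most $\lambda_j$, where $\lambda_1\ge1$ and $\lambda_{j+1}\ge2\lambda_j$.

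The *children* of a cluster of level $j$ are the clusters of level $j-1$ that it contains.

### 2.2 WS algorithm

The algorithm has one *period* $T_j$ for each level $j\ge1$. Each processor executes the tasks of its queue without pause. A processor is *ready* if it has no task, is not waiting for an answer and is not sending work.

- **Victim selection.** Each processor follows, for each level $j$, a Poisson clock of rate $1/T_j$. If this clock rings while the processor is ready, it sends a *request of level $j$* to a uniformly random member of its cluster of level $j$, possibly itself.
- **Clocks.** Clocks of different levels are independent. With *shared clocks*, all processors follow the same clock at each level. This needs a common time and a common random sequence, but no messages. With *private clocks*, all clocks are independent.
- **Latency.** A request of level $j$ arrives after time $\lambda_j$, and its answer takes $\lambda_j$ again. A message that travels faster is held until that time.
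- **Steal threshold and work division.** A victim with $w\ge T_1$ waiting tasks sends $\lfloor w/2\rfloor$ of them. A victim with fewer tasks refuses.
- **Single work transfer.** A victim refuses all requests while the tasks that it sent are in transit. Among simultaneous requests it serves only one.

We set $\varepsilon=10^{-3}$ and $K=2\cdot10^6$, and we assume that
$$\sum_{j=1}^L\frac{\lambda_j}{T_j}\le\varepsilon,\qquad T_{j+1}\ge K\,T_j\log k_j\quad(1\le j<L).\tag{1}$$

The identity of a victim has no effect before the request arrives, so we draw it on arrival, after all other events of that instant. We denote by $\mathcal F_t$ the resulting history up to time $t$. The lengths may be *adaptive*: a task that starts at time $t$ may get any $\mathcal F_t$-measurable length in $[0,1]$. Lengths fixed in advance are a special case.

A *piece* is the set of tasks waiting in one queue or travelling in one answer. It is *held* by the owner of the queue or by the addressee of the answer. Pieces shrink and split, but never merge. When a request of level $j$ splits a piece, both halves are *engaged at level $j$* for the next $\lambda_j$ units of time.

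A piece and its tasks are *active* if the piece has at least $T_1$ tasks. A victim can therefore give work exactly when it holds an active piece that is not engaged. We denote by $X(t)$ the number of active tasks, which is non-increasing.

## 3 Theoretical Analysis

### 3.1 Principle

For a cluster $P$, let $f_P(t)$ be the fraction of its processors that are ready. We call $\int f_P\,dt$ the *ready time* of $P$. Let $U(t)$ be the ready time of the whole platform over $[0,t]$.

At any moment a processor is working, ready, waiting for an answer or sending. A request of level $j$ causes $2\lambda_j$ of waiting and at most $\lambda_j$ of sending. Up to a stopping time $t^*$, the expected number of such requests is $p\,\mathbb E[U(t^*)]/T_j$. By (1),
$$\mathbb E\big[t^*-\mathcal W/p\big]\le(1+3\varepsilon)\,\mathbb E[U(t^*)].\tag{2}$$

We show by induction on the level that the tasks of a cluster leave it or become inactive exponentially fast in its ready time. The potential of a cluster is the sum of the squared loads of its children. Unlike in [5, 14], a steal can increase this potential, because a thief may belong to a child that is already loaded. The induction hypothesis controls this: a child that accumulates ready time soon loses its load, so few requests are sent from loaded children.

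A second argument is needed when few active tasks remain. All large clusters are then mostly ready, and local steals could finish quickly. However, a remote steal freezes a piece for a long time. With shared clocks there are intervals with no remote request at all, and we show that the execution ends in one of them.

We use two simple facts about the end of the execution. Inactive pieces never change holder, so for every cluster $P$ and time $t_0$,
$$\text{the total work executed in }P\text{ after }t_0\text{ is at most }X(t_0)+2T_1|P|.\tag{3}$$
Moreover, once $X=0$, the execution ends within time $\lambda_L+T_1+1\le2T_L$.

## 4 Detailed Analysis

The goal of this section is the following bound.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. For every hierarchy, all periods satisfying (1), every initial placement and all adaptive lengths, WS with shared clocks satisfies*
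$$\mathbb E\Big[C_{\max}-\frac{\mathcal W}p\Big]\le c_0\,T_L\log\Big(k_L+\frac n{pT_L}\Big).$$

The proof has four lemmas. Lemma 2 shows that short transfers rarely block a longer request. Lemma 3 bounds the potential, and Lemma 4 deduces the exponential decay. These three hold for both kinds of clocks. Lemma 5 treats the end of the execution.

### 4.1 Decrease of the potential

**Lemma 2.** *Let $\sigma$ be a stopping time and $a$ a task. Given $\mathcal F_\sigma$, the probability that $a$ is engaged at a level below $j$ at time $\sigma+\lambda_j$ is at most $\varepsilon$.*

*Proof.* Let $s=\sigma+\lambda_j$ and $i<j$. Let $D$ be the cluster of level $i$ that holds $a$ at time $s-2\lambda_i\ge\sigma$.

Suppose that $a$ is engaged at level $i$ at time $s$. Its piece was then split at level $i$ at some time $s'\in(s-\lambda_i,s]$. It was not split at a level above $i$ during $(s-2\lambda_i,s')$, since it would still have been engaged at $s'$. So the request came from $D$ and was sent during $(s-2\lambda_i,s-\lambda_i]$.

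The expected number of such requests is at most $|D|\lambda_i/T_i$. Each chooses the holder of $a$ with probability at most $1/|D|$. We sum over $i$ and use (1). ∎

A *$j$-family* at a stopping time $t_0$ is an $\mathcal F_{t_0}$-measurable union of active pieces, all held in one cluster $P$ of level $j$ and none engaged at a level above $j$. A task of the family is *alive* until it becomes inactive or its piece is split at a level above $j$. It then *dies*. The alive tasks form a $j$-family in $P$ at every later time. Their number $M(t)$ is non-increasing.

Let $\theta_0=0$ and $\theta_j=1280\,T_j\log k_j$. By (1), $\theta_{j-1}\le\varepsilon T_j$. Our induction hypothesis is that every $j$-family satisfies
$$\mathbb E\Big[\int_{t_0}^\infty M(t)f_P(t)\,dt\ \Big|\ \mathcal F_{t_0}\Big]\le\theta_jM(t_0).\tag{$H_j$}$$
It holds for $j=0$, because a processor with a non-empty queue is not ready.

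For $j\ge1$, let $M_C(t)$ be the number of alive tasks held in the child $C$ of $P$. The *potential* of the family is
$$\phi(t)=\sum_CM_C(t)^2.$$
It counts the ordered pairs of alive tasks, equal or not, that are held in the same child.

**Lemma 3.** *If $(H_{j-1})$ holds, then every $j$-family satisfies*
$$\mathbb E\Big[\int_{t_0}^\infty\phi(t)f_P(t)\,dt\ \Big|\ \mathcal F_{t_0}\Big]\le160\,T_j\,\phi(t_0).$$

*Proof.* We condition on $\mathcal F_{t_0}$ and shift time so that $t_0=0$. We write $\lambda=\lambda_j$, $T=T_j$, $N=|P|$ and $\phi_0=\phi(0)$. To make all quantities finite, we declare all tasks dead at a fixed horizon. Monotone convergence removes the horizon at the end.

If $P$ has $k$ children, then
$$M^2\le k\phi,\qquad\frac{|C|}N\le\frac{1.1}k,\qquad\text{and so}\qquad\frac{|C|}NM^2\le1.1\,\phi.\tag{4}$$

A *batch* is the set of requests of level $j$ sent from $P$ at one instant $\sigma>-\lambda$. It arrives at time $\sigma+\lambda$. Let $r_C(\sigma)$ be the number of its requests that come from $C$, and let $\beta_\sigma=\sum_Cr_C(\sigma)/N$. We write $\sigma^+=\max(\sigma,0)$, $M_\sigma=M(\sigma^+)$ and $\phi_\sigma=\phi(\sigma^+)$. We use two facts repeatedly.

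- **(a)** A thief waits $2\lambda$ for its answer. So over the batches sent in an interval of length $\lambda$, the $r_C$ sum to at most $|C|$ and the $\beta_\sigma$ to at most $1$.
- **(b)** For every non-negative predictable process $H$,
$$\mathbb E\sum_{\sigma>0}r_C(\sigma)H(\sigma)=\frac{|C|}T\,\mathbb E\int_0^\infty Hf_C\,dt.$$
This is the compensation formula for Poisson processes. It applies to functions of the loads, since almost surely no load changes when a clock rings.

Let
$$J=\frac1T\,\mathbb E\int_0^\infty\phi f_P\,dt=\mathbb E\sum_{\sigma>0}\beta_\sigma\phi_\sigma.$$
By (a), the same sum over all batches is at most $J+\phi_0$. We must show that $J\le160\,\phi_0$.

**Step 1: the potential cannot grow quickly.** We claim that for a stopping time $\tau\ge0$ and $0\le t\le\lambda$,
$$\mathbb E[\phi(\tau+t)\mid\mathcal F_\tau]\le5\,\phi(\tau).\tag{5}$$
Let $i_x$ be the number of alive tasks awarded to $x$ by a request of level $j$ that arrives in $(\tau,\tau+t]$. There is at most one such request for each $x$, and
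$$M_C(\tau+t)\le M_C(\tau)+\sum_{x\in C}i_x.$$
The awarded sets are disjoint, because an engagement lasts $\lambda$. Each lies within one piece of time $\tau$. Hence $\sum_xi_x^2\le\phi(\tau)$.

Just before its victim is drawn, a request has expected award at most $M(\tau)/2N$. Conditioning on the draws in their order gives $\mathbb E[i_xi_{x'}\mid\mathcal F_\tau]\le(M(\tau)/2N)^2$ for $x\ne x'$. By (4), the pairs $x\neq x'$ in a common child contribute at most $0.275\,\phi(\tau)$ in total. The inequality $(u+v)^2\le2u^2+2v^2$ now gives (5).

**Step 2: the effect of one batch.** Consider the arrival of the batch $\sigma$. Let $M_C^-$ be the loads just before its victims are drawn. Among these $M_C^-$ tasks, let $A_C$ be the number that are not engaged.

Let $O_C$ and $I_C=\sum_{x\in C}i_x$ be the numbers of alive tasks that this batch takes from $C$ and awards to $C$. A steal inside $C$ counts in both. Let $\Delta_\sigma$ be the resulting change of $\phi$. If a half falls below the threshold, we record this afterwards as a death. Then
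$$\Delta_\sigma\le\sum_C\big(-2M_C^-O_C+O_C^2+2M_C^-I_C+I_C^2\big).$$
Each award is taken from a single child, so $\sum_xi_x^2\le\sum_CO_C^2$. Also $O_C\le M_C^-/2$. Therefore
$$\Delta_\sigma\le-\sum_CM_C^-O_C+2\sum_CM_C^-I_C+\sum_C\sum_{x\ne x'\in C}i_xi_{x'}.$$

We average over the victims. Each processor is chosen with probability at least $1-e^{-\beta_\sigma}\ge0.63\,\beta_\sigma$. Since $T_1\ge1000$, a successful steal takes at least $0.49$ of a piece. So the mean of $O_C$ is at least $0.3\,\beta_\sigma A_C$.

Each $i_x$ is at most what the victim of $x$ would give if $x$ were its only thief. These upper bounds are independent, with mean at most $M_\sigma/2N$. Using $r_C\le|C|$ and (4) for the last sum, we find that the mean of $\Delta_\sigma$ is at most
$$-0.3\,\beta_\sigma\Gamma_\sigma+Y_\sigma+0.275\,\beta_\sigma\phi_\sigma,\tag{6}$$
where
$$\Gamma_\sigma=\sum_CM_C^-A_C,\qquad Y_\sigma=\frac{M_\sigma}N\sum_Cr_C(\sigma)M_C^-.$$

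**Step 3: a lower bound on the gain.** Let $\sigma>0$ and $F_\sigma=\sum_{\sigma-\lambda<\sigma'<\sigma}\beta_{\sigma'}$. A pair $(a,a')$ counted in $\phi(\sigma)$ is also counted in $\Gamma_\sigma$, except in three cases.

- **Case 1.** A request of an earlier batch chooses the holder of $a$ or of $a'$ during $(\sigma,\sigma+\lambda)$. Given $\mathcal F_\sigma$, this has probability at most $2F_\sigma$.
- **Case 2.** The task $a$ is engaged at a level below $j$ at time $\sigma+\lambda$. By Lemma 2, this has probability at most $\varepsilon$.
- **Case 3.** One of the two tasks dies during $(\sigma,\sigma+\lambda]$, while the pair is still counted in $\phi$.

Let $D$ be the total decrease of $\phi$ caused by deaths. By (a), the pairs of Case 3, weighted by $\beta_\sigma$ and summed over $\sigma$, amount to at most $D$.

For Case 1, we exchange the order of summation and use (b) and (5):
$$\mathbb E\sum_{\sigma>0}\beta_\sigma F_\sigma\phi_\sigma\le\mathbb E\sum_{\sigma'}\frac{\beta_{\sigma'}}T\int_0^\lambda\phi(\sigma'^++t)\,dt\le5\varepsilon(J+\phi_0).$$
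Altogether,
$$\mathbb E\sum_\sigma\beta_\sigma\Gamma_\sigma\ge(1-\varepsilon)J-10\varepsilon(J+\phi_0)-\mathbb E D.\tag{7}$$

**Step 4: few requests come from loaded children.** The load $M_C^-$ is at most $M_C(\sigma^+)$ plus the awards made to $C$ by the batches $\sigma'\in(\sigma-\lambda,\sigma)$. We bound the contributions of these two parts to $\mathbb E\sum_\sigma Y_\sigma$ separately.

The awards contribute at most
$$\mathbb E\sum_{\sigma'}\frac{M_{\sigma'}^2}{2N^2}\sum_Cr_C(\sigma')\sum_{\sigma'<\sigma<\sigma'+\lambda}r_C(\sigma).$$
The inner sum is at most $|C|$ by (a). If $\sigma'>0$, its conditional mean is at most $\varepsilon|C|$ by (b). By (4), the awards contribute at most $0.55\,\varepsilon J+0.55\,\phi_0$.

We turn to the terms $M_C(\sigma^+)$. The batches with $\sigma\le0$ contribute at most $1.1\,\phi_0$, by (a) and (4). By (b), the others contribute at most
$$\frac{1.1}{kT}\,\mathbb E\int_0^\infty M\sum_CM_Cf_C\,dt.\tag{8}$$

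To bound (8), we cut the life of each task into *stays*. A stay begins at time $0$ and whenever the piece of the task is split at level $j$. During a stay, the task is held in a single child.

Let $S$ be the set of tasks that begin a stay in $C$ at a time $e$. Their contribution to $\int M_Cf_C\,dt$ over $[e,e+\lambda]$ is at most $\lambda|S|$. At time $e+\lambda$, those that are still in the same stay form a $(j-1)$-family in $C$. Their stay ends no later than their death in that family. By $(H_{j-1})$, the stays of $S$ contribute to the integral in (8) a conditional mean of at most
$$(\lambda+\theta_{j-1})M(e)|S|\le2\varepsilon T\,M(e)|S|.$$

At time $0$, the products $M(e)|S|$ sum to $M(0)^2\le k\phi_0$. The pieces split by the batch $\sigma$ contain on average at most $\beta_\sigma M_\sigma$ alive tasks. So for this batch the products sum on average to at most $\beta_\sigma M_\sigma^2\le k\beta_\sigma\phi_\sigma$. Thus (8) is at most $2.2\,\varepsilon(J+2\phi_0)$, and
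$$\mathbb E\sum_\sigma Y_\sigma\le2.75\,\varepsilon J+(1.65+4.4\,\varepsilon)\phi_0.\tag{9}$$

**Step 5: summing up.** The potential changes only through batches and deaths, and it ends at $0$. So
$$0=\phi_0-\mathbb ED+\mathbb E\sum_\sigma\Delta_\sigma.$$
We insert (6), (7) and (9). The coefficient of $\mathbb ED$ is then $-0.7$, so we can drop that term. We obtain
$$(0.025-6.05\,\varepsilon)J\le(2.925+7.4\,\varepsilon)\phi_0,$$
which gives $J\le160\,\phi_0$. ∎

The next lemma passes from an integral bound to an exponential one. This is a classical step in stability theory, see Datko [3].

**Lemma 4.** *Property $(H_j)$ holds for all $j$. Moreover, consider a $j$-family in $P$ with $j\ge1$, and let $\tau_u$ be the first time $t$ at which $\int_{t_0}^tf_P=u$. With the convention $M(\infty)=0$,*
$$\mathbb E[M(\tau_u)\mid\mathcal F_{t_0}]\le14\sqrt{k_j}\;e^{-u/(320T_j)}M(t_0).\tag{10}$$

*Proof.* Assume $(H_{j-1})$, write $T=T_j$ and condition on $\mathcal F_{t_0}$. Let
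$$I(u)=\int_u^\infty\mathbb E\,\phi(\tau_v)\,dv=\mathbb E\int_{\tau_u}^\infty\phi f_P\,dt.$$
Lemma 3, applied at time $\tau_u$, gives $I(u)\le160\,T\,\mathbb E\phi(\tau_u)$. The right side equals $-160\,T\,I'(u)$ for almost every $u$. Hence
$$I(u)\le160\,T\,M(t_0)^2e^{-u/(160T)}.$$

The cluster $P$ has at most $1.1\,k_j$ children, and $M$ is non-increasing. For $u\ge T$, (4) therefore gives
$$T\,\mathbb E[M(\tau_u)^2]\le1.1\,k_j\,I(u-T)\le14^2\,k_j\,T\,M(t_0)^2e^{-u/(160T)}.$$
Jensen's inequality yields (10). For $u<T$, (10) is trivial. Finally,
$$\mathbb E\int_{t_0}^\infty Mf_P\,dt\le M(t_0)\int_0^\infty\min\big(1,14\sqrt{k_j}\,e^{-u/(320T)}\big)\,du.$$
The last integral equals $320\,T(1+\ln(14\sqrt{k_j}))$, which is at most $\theta_j$ because $k_j\ge2$. This proves $(H_j)$. ∎

### 4.2 The end of the execution

For $0\le j<L$, let $x_j=s_jT_{j+1}/200$. Since $x_0<T_1$, the inequality $X\le x_0$ implies $X=0$.

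**Lemma 5.** *With shared clocks, if $X(t_0)\le x_{L-1}$ at a stopping time $t_0$, then the expected further time until $X=0$ is at most $2T_L$.*

*Proof.* Call an execution *$j$-confined* from $t_0$ if no request of level above $j$ awaits its answer at $t_0$, and the clocks of the levels above $j$ are switched off from then on. The proof of Lemma 4 for level $j$ does not use these clocks, so (10) still holds. We prove two statements about $j$-confined executions.

- $(A_j)$, for $0\le j<L$: if $X(t_0)\le x_j$, the expected time until $X=0$ is at most $T_{j+1}/2$.
- $(B_j)$, for $1\le j\le L$: if $X(t_0)\le x_{j-1}$, this expected time is at most $2T_j$.

Statement $(A_0)$ is trivial, and $(B_L)$ is the lemma.

**$(A_{j-1})$ implies $(B_j)$.** Cut time into intervals of length $2\lambda_j$, and wait for the end of one in which clock $j$ does not ring. This takes expected time at most $3\lambda_j$. All requests of level $j$ have then been answered.

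Now run until $X=0$ or clock $j$ rings. Until that ring, the execution coincides with a $(j-1)$-confined one that is independent of the time of the ring. By $(A_{j-1})$, this attempt lasts at most $T_j/2$ on average, and the ring interrupts it with probability at most $1/2$. In that case we start again. The total expected time is at most $2(3\lambda_j+T_j/2)\le2T_j$.

**$(B_j)$ implies $(A_j)$, for $j<L$.** Let $h=T_{j+1}/10$, and let $P$ be a cluster of level $j$. During $[t_0,t_0+h]$, its processors spend on average over $P$:

- at most $h/20+2T_1$ working, by (3);
- at most $2\lambda_j$ waiting or sending because of requests issued before $t_0$;
- at most $V=\sum_{i\le j}3\lambda_iN_i$ waiting or sending because of later requests, where $N_i$ counts the rings of clock $i$.

By (1), $\mathbb E\,e^{V/(3\lambda_j)}\le e^{2\varepsilon h/\lambda_j}$, so $\mathbb P[V>h/4]\le e^{-h/T_j}$. If $V\le h/4$, the ready time of every such $P$ is at least $h/2$. We apply (10) to the active tasks of each $P$ and get
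$$\mathbb E\,X(t_0+h)\le15\sqrt{k_j}\,e^{-h/(640T_j)}x_j=15\,k_j^{3/2}\,y\,e^{-y/6400}\,x_{j-1},$$
where $y=T_{j+1}/T_j$. Since $y\ge K\log k_j$, this is at most $x_{j-1}/2$.

So each interval of length $h$ ends with $X\le x_{j-1}$ with probability at least $1/2$. By $(B_j)$, the total expected time is at most $2h+2T_j\le T_{j+1}/2$. ∎

*Proof of Theorem 1.* The tasks that are active at time $0$ form an $L$-family with $M=X$. Let $t^*$ be the first time at which $X\le x_{L-1}$. If $U(t^*)>u$, then $X(\tau_u)>x_{L-1}$. By (10) and Markov's inequality,
$$\mathbb P[U(t^*)>u]\le2800\,k_L^{3/2}\,\frac n{pT_L}\,e^{-u/(320T_L)}.$$
We integrate over $u$ and use (2). For both kinds of clocks, this gives
$$\mathbb E\big[t^*-\mathcal W/p\big]=O\Big(T_L\log\big(k_L+\tfrac n{pT_L}\big)\Big).\tag{11}$$
By Lemma 5 and the remark after (3), $\mathbb E[C_{\max}-t^*]\le4T_L$. ∎

### 4.3 Private clocks

Only Lemma 5 used shared clocks. The following statement replaces it when the clusters of level $1$ are large.

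**Proposition 6.** *Let $L\ge2$ and*
$$G=\sum_{j=1}^{L-1}\left\lceil\frac{\log(k_jT_{j+1}/T_j)}{\log(2T_L/T_{j+1})}\right\rceil,\qquad\mu=\frac{s_1\lambda_1}{T_L}.$$
*If $e^{\mu/3}\ge200\,p^2GT_L/\lambda_1$, then the bound of Theorem 1 holds for private clocks with an additional term $9GT_L$.*

*Proof.* By (11), it suffices to show that the expected time from $t^*$ until $X=0$ is at most $9GT_L$.

**Regularity of the requests.** From time $t^*+\lambda_L$ on, cut time into slots of length $\lambda_1$. For each slot, each level $l$ and each cluster $D$ of level $1$, count the requests of level $l$ sent from $D$. Count separately those that arrive in $D$. Let $\zeta$ be the first time at which one of these counts exceeds $2|D|\lambda_1/T_l$.

If we give a victim to every ring, used or not, each count is dominated by a Poisson variable of mean $|D|\lambda_1/T_l\ge\mu$. It exceeds twice this mean with probability at most $e^{-\mu/3}$. With $t_1=t^*+3\lambda_L$, a union bound gives
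$$\mathbb P[\zeta\le t_1+20\,GT_L]\le1/4.\tag{12}$$
Between $t_1$ and $\zeta$, the fraction of the processors of $D$ that are waiting or sending is at most $\sum_l(8+6)\lambda_l/T_l\le0.02$.

**One round.** Let $t_0\in[t_1,\zeta)$ be a stopping time with $X(t_0)\le x_j$, where $1\le j<L$. We observe the execution until $\min(\zeta,t_0+2T_L)$.

A *sojourn* of a task is a maximal interval in which it is active and not engaged at a level above $j$. During a sojourn, the task is held in one cluster of level $j$. Let $S$ be the expected number of sojourns and $Z$ their expected total length, both summed over all tasks.

By (3), during a sojourn of length $\ell$ the ready time of the cluster is at least $0.98\,\ell-T_{j+1}/200-2T_1$. We apply $(H_j)$ to each piece when its tasks begin a sojourn. These ready times then have an expected sum of at most $\theta_jS\le\varepsilon T_{j+1}S$. Hence $Z\le T_{j+1}S/100$.

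Let $l>j$, and let $C$ be the cluster of level $l$ that holds the task. During a sojourn of length $\ell$, at most $2|C|(\ell+2\lambda_1)/T_l$ requests of level $l$ arrive from $C$. Each chooses the holder with probability $1/|C|$. So the expected number $S_l$ of sojourns ended by a split of level $l$ satisfies
$$S_l\le\frac{2(Z+2\lambda_1S)}{T_l}\le\frac{T_{j+1}S}{40\,T_l}.$$
It follows that $S\le X(t_0)+\sum_{l>j}S_l\le X(t_0)+S/20$, and so $S\le2X(t_0)$.

Suppose that $\zeta>t_0+2T_L$. A task that is still active at $t_0+2T_L$ has then spent at least $T_L$ in sojourns and in the engagements that follow them. Therefore
$$\mathbb E\big[X(t_0+2T_L)\,;\ \zeta>t_0+2T_L\big]\le\frac{Z+\sum_{l>j}\lambda_lS_l}{T_L}\le\frac{T_{j+1}}{4T_L}X(t_0).$$
So, with probability at least $1/2$, a round of length $2T_L$ either reaches $\zeta$ or divides $X$ by at least $2T_L/T_{j+1}$.

**Counting the rounds.** Since $x_j/x_{j-1}=k_jT_{j+1}/T_j$, at most $G$ such divisions lead from $x_{L-1}$ to $x_0$. The expected time from $t_1$ until $\zeta$ or $X=0$ is thus at most $4GT_L$.

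By (12) and Markov's inequality, $\zeta$ comes first with probability at most $1/2$. In that case we repeat the argument from $\zeta$. The total expected time is at most $2(3\lambda_L+4GT_L)\le9GT_L$. ∎

## 5 Tightness Analysis

We now apply the bound to two families of platforms and compare it with lower bounds. Throughout this section $\Lambda\ge12$.

### 5.1 Platforms and results

A network has *growth $(c,d)$*, with $0<c\le1\le d$, if every ball of radius $r\le\Lambda$ contains at least $c\,p\,(r/\Lambda)^d$ processors. Meshes and tori of dimension $d$, with latency proportional to the number of hops, have this property with $c$ depending only on $d$.

An *on-line scheduler* may be randomized and centralized, and may know the whole past without delay. It moves tasks by messages of any size, and a message from $x$ to $y$ takes time $\lambda(x,y)$.

**Theorem 7.** *Consider a network of growth $(c,d)$. The constants below depend only on $c$ and $d$.*

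*(i) There are a hierarchy and periods, depending only on the network, for which WS with shared clocks has expected overhead $O(\Lambda\log(2+\frac n{p\Lambda}))$. With private clocks, this holds with an additional term $O(\Lambda\log\log p)$.*

*(ii) Suppose that $n\ge p\Lambda$ tasks start on one processor. For every on-line scheduler, there are adaptive lengths that force an overhead $\Omega(\Lambda\log(2+\frac n{p\Lambda}))$.*

*(iii) Suppose that $n\ge p\Lambda$ unit tasks start on one processor. Classical WS, in which a thief asks one uniformly random victim at a time for at most half of its tasks, has expected Makespan $\Omega(\Lambda\log p)$.*

A *multi-cluster platform* is a hierarchy in which every cluster of level $j$ has exactly $k_j$ children. The latency between two distinct processors is $\lambda_j$, where $j$ is the lowest level at which they share a cluster. Thus $\Lambda=\lambda_L$. We set
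$$\Lambda^*=\sum_{j=1}^L\lambda_j\prod_{l=j}^{L-1}\log k_l.$$
For $k$ clusters of $m$ processors with internal latency $\lambda$, this is $\Lambda+\lambda\log m$.

**Theorem 8.** *Consider a multi-cluster platform. The constants below depend only on $L$.*

*(i) There are periods for which WS with shared clocks has expected overhead $O(\Lambda^*\log(k_L+\frac n{p\Lambda}))$.*

*(ii) Suppose that $n\ge p\Lambda$ tasks start on one processor. Consider any WS algorithm with single work transfer in which a steal takes at most half of a queue. However it chooses the victims and the times of the requests, there are adaptive lengths that force an overhead $\Omega(\Lambda\log(k_L+\frac n{p\Lambda}))$.*

*If $\lambda_{j+1}\ge\lambda_j\log k_j$ for all $j<L$, then $\Lambda^*\le L\Lambda$ and the two bounds match.*

### 5.2 Proofs

The lower bounds in both parts (ii) use the following lemma.

**Lemma 9.** *Suppose that two sets of at least $\alpha p$ processors are at distance at least $D\ge6$ from each other, and that $n\ge pD$ tasks start on one processor. For every on-line scheduler, there are adaptive lengths that force an overhead $\Omega(\alpha D\log(2+\frac n{pD}))$.*

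*Proof.* Cut time into phases of length $h=D/3\ge2$. At the start of a phase, each unstarted task is at a processor or travelling to one. That processor cannot be within distance $h$ of both sets. So at most half of the unstarted tasks can reach one of the two sets, call it $B$, during the phase. In the first phase, we choose for $B$ a set that no task can reach.

During the phase, tasks started in $B$ get length $0$, and all others get length $1$. Each processor of $B$ is then idle for at least $h-1\ge h/2$. Each other processor starts at most $2h$ tasks.

Let $n_i$ be the number of unstarted tasks after $i$ phases. We have $n_1\ge n-2ph>0$ and $n_{i+1}\ge n_i/2-2ph$, so $n_i\ge n2^{-i}-4ph$. At least $\max(1,\lfloor\log\frac n{5ph}\rfloor)$ phases therefore end before $C_{\max}$. Each adds at least $\alpha ph/2$ to the total idle time, which equals $pC_{\max}-\mathcal W$. ∎

*Proof of Theorem 7.* **(i)** If $p$ is bounded in terms of $c$ and $d$, we take $L=1$, $\lambda_1=\Lambda$ and $T_1=2000\Lambda$. Then $X(t^*)=0$, and (11) suffices for both kinds of clocks. So we assume that $p$ is large.

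*Scales.* Fix $R\ge100$ such that $y\ge16(d+1)K\log y$ for all $y\ge R$. For $m\ge1$, let
$$\rho_m=R^{-2^m},\qquad r_m=\rho_m\Lambda,\qquad v_m=\frac{cp}{100}\Big(\frac{\rho_m}4\Big)^d.$$
Let $m^*$ be the largest $m$ with $\rho_m^{d+1}\ge p^{-1/2}$. Then $m^*=O(\log\log p)$ and $v_{m^*}\ge100$. Balls of radius less than $1$ are single processors, so $cp\le\Lambda^d$. This gives $r_{m^*}\ge1$ for large $p$.

*Clusters.* For $m=m^*,\dots,1$, we build the clusters of *depth* $m$, with diameters at most $3r_m$ and sizes in $[0.99v_m,1.02v_m]$. They are unions of *blocks*. The blocks are the clusters of depth $m+1$, or the single processors if $m=m^*$. Blocks have diameter at most $r_m/10$ and size at most $v_m/100$.

Take a maximal set of centres at mutual distances greater than $r_m$. Pick one member of each block, and assign the block to the centre nearest to that member. The cell of a centre has diameter at most $3r_m$. It contains the ball of radius $r_m/4$ around the centre, so its size $N$ is at least $100v_m$.

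Let $g=\lfloor N/v_m\rfloor$, so that $v_m\le N/g\le1.01v_m$. List the blocks of the cell, and cut the list whenever the cumulative size first reaches a multiple of $N/g$. Each group has size within $v_m/100$ of $N/g$, as required.

*Parameters.* Let $L=m^*+1$, $\lambda_L=\Lambda$ and $T_L=2000\Lambda$. For the level $j=L-m$ with $1\le m\le m^*$, let
$$s_j=0.99\,v_m,\qquad\lambda_j=3r_m,\qquad T_j=2000\,\Lambda\sqrt{\rho_m}.$$
This is a hierarchy with $k_L=O(1)$, and
$$\sum_j\frac{\lambda_j}{T_j}=\frac{1+3\sum_m\sqrt{\rho_m}}{2000}\le\varepsilon.$$
The ratio $y=T_{j+1}/T_j$ equals $R$ if $m=1$, and $R^{2^{m-2}}$ otherwise. For $m<m^*$ we have $k_j=\rho_m^{-d}$. For $m=m^*$ we have $k_j\le p<\rho_{m+1}^{-2(d+1)}$. In both cases $k_j\le y^{16(d+1)}$, so (1) holds by the choice of $R$. Theorem 1 gives the bound for shared clocks.

For private clocks, note that $T_L/T_{j+1}=y$ when $m\ge2$, and that $y$ is a constant when $m=1$. Every term of $G$ is therefore $O(1)$, and $G=O(\log\log p)$. Moreover, $\mu=\Omega(p\rho_{m^*}^{d+1})=\Omega(\sqrt p)$ and $T_L/\lambda_1=O(p)$. So Proposition 6 applies for large $p$.

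**(ii)** Take two processors at distance $\Lambda$, and the balls of radius $\Lambda/4$ around them. Lemma 9 applies with $D=\Lambda/2$ and $\alpha=c4^{-d}$.

**(iii)** Every processor is at distance at least $\Lambda/4$ from one of these two balls. So each request has a round trip of at least $\Lambda/2$ with probability at least $\alpha$. By time $t$, a thief therefore sends on average at most $(2t/\Lambda+1)/\alpha$ requests. Each goes to the initial processor with probability at most $1/(p-1)$.

Take $t=\frac\alpha8\Lambda\log p$. By Markov's inequality, with probability at least $1/2$ the initial processor has received at most $\frac12\log p+2/\alpha$ requests. It then still has at least $4^{-1/\alpha}\sqrt p\,\Lambda-t-1$ tasks, which is positive for large $p$. For bounded $p$, the bound $C_{\max}\ge\Lambda$ suffices. ∎

*Proof of Theorem 8.* **(i)** Take $T_1=2000\cdot2^{L-1}\lambda_1$ and
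$$T_{j+1}=KT_j\log k_j+2000\cdot2^{L-j-1}\lambda_{j+1}.$$
These periods satisfy (1), and $\Lambda\le T_L\le2000(2K)^{L-1}\Lambda^*$. We apply Theorem 1.

**(ii)** Write $k=k_L$. Lemma 9, applied to two disjoint groups of $\lfloor k/2\rfloor$ clusters of level $L-1$, forces an overhead $\Omega(\Lambda\log(2+\frac n{p\Lambda}))$. It remains to force an overhead of $\Lambda(\log k-5)$, since the larger of these two bounds has the required order.

The initial processor starts working at time $0$. Give length $0$ to its first $n-\lfloor p\Lambda\rfloor$ tasks, and length $1$ to all other tasks. Then $\mathcal W/p\le\Lambda$. Let $w(t)$ be the number of unstarted unit tasks held, just before time $t$, in the initial cluster of level $L-1$.

During $[t,t+\Lambda)$, this cluster starts $b\le2\Lambda p/k$ unit tasks and exports some number $e$ of tasks. A processor that exports keeps at least as many tasks as it sends, and it cannot send again before $t+\Lambda$. Hence
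$$w(t+\Lambda)\ge e-b\qquad\text{and}\qquad w(t+\Lambda)\ge w(t)-e-b.$$
Averaging gives $w(t+\Lambda)\ge w(t)/2-2\Lambda p/k$. So
$$w(i\Lambda)\ge\lfloor p\Lambda\rfloor2^{-i}-4\Lambda p/k,$$
which is positive while $2^i<k/8$. Thus $C_{\max}\ge\Lambda(\log k-4)$, and the overhead is at least $\Lambda(\log k-5)$. ∎

### 5.3 Discussion

The bounds show when locality matters. Treating all latencies as $\Lambda$ gives an overhead of order
$$\Lambda\log p+\Lambda\log\frac n{p\Lambda}.$$
Locality removes the first term on a mesh, and reduces it to $\Lambda\log k$ on $k$ well-separated clusters. By Lemma 9, no scheduler removes the second term against adaptive lengths.

On a mesh, the gain is therefore more than a constant factor exactly when $n/(p\Lambda)=p^{o(1)}$. This is the range that decides how many processors a given load can use. For unit tasks, any fixed efficiency below $1$ is reached with $O(\Lambda)$ tasks per processor, while uniform victim selection needs $\Omega(\Lambda\log p)$.

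The analysis has three limitations.

1. The constants in (1) were chosen to keep the proofs short. They are far too large to serve as practical settings.
2. The lower bound $\Lambda\log(n/(p\Lambda))$ uses adaptive lengths. We do not claim it for unit tasks.
3. Two gaps remain. We do not know whether the term $\Lambda\log\log p$ is necessary with private clocks. The bounds of Theorem 8 also differ when consecutive latencies are too close for $\Lambda^*=O(\Lambda)$ to hold.

## 6 Conclusion

We analysed Work Stealing for independent tasks when latencies depend on the topology. The proof applies a quadratic potential to the loads of sub-clusters. The steals that increase this potential are controlled by the same analysis one level down.

With shared clocks and $n\ge p\Lambda$, the resulting overhead is optimal up to a constant factor against adaptive lengths. This holds among all on-line schedulers on networks of polynomial growth, and among all victim selection rules on multi-cluster platforms with a fixed number of well-separated levels. Precedence constraints and limited bandwidth are the natural next questions.
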